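# THE MEMORY COST OF RESILIENT RECURSIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive estimators that withstand sensor attacks commonly store a running average for every sensor, whereas one average suffices when there is no attack. This paper determines when the extra memory is necessary. A team of $N$ sensors measures a bounded parameter in $\mathbb{R}^M$ in Gaussian noise for $T$ steps, where $T$ exceeds a fixed polynomial in $N$ and $M$. An attacker who watches the estimator's state captures up to $s=\epsilon N$ sensors, with $\epsilon$ bounded away from one half. We prove that every estimator with $m$ bits of memory has squared error at least of order $(M/N+\epsilon^2+\epsilon^2NM/m)/T$. When $m$ exceeds a constant times $M^2$, a recursive estimator attains this error with $O(m\ln T)$ bits. Hence, for $M\le s$, full accuracy takes order $\min(s^2,NM)$ bits, up to the factor $\ln T$. For a scalar parameter, the memory term drops to $\epsilon/\sqrt m$ if the attacker must choose its sensors in advance, and to $\epsilon/m$, up to logarithms, if it also cannot see the estimator's random choices. The main lower bound follows from a Cramér–Rao type inequality for resilience that applies to any sequential processing of the data.

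**Index Terms**— Estimation, Security, Memory, Fisher Information

## 1. INTRODUCTION

Large sensing systems process their data recursively because they cannot store it. Suppose that $N$ trustworthy sensors measure the same parameter in $\mathbb{R}^M$ in identical Gaussian noise. A fusion center (FC) then loses nothing by keeping a single running average, which is $M$ numbers.

Attacks appear to change this. Chen, Kar, and Moura [1] give a recursive estimator that is strongly consistent whenever fewer than half of the sensors are attacked (see also [2]). Its first step is to average each sensor's stream separately, which exposes biases hidden in the noise. The estimator therefore stores $NM$ numbers. The estimators of [3], and the client momenta used in robust learning [4], also keep one vector per source. This paper asks whether resilience requires such storage, and how much accuracy is lost with less.

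We answer both questions for Gaussian noise and long horizons. Against an attacker who watches the FC and captures $s\ge M$ sensors over time, the memory needed for full accuracy has order $\min(s^2,NM)$, up to one logarithm. In particular, once $s\ge\sqrt{NM}$, no sketching, sampling, or reputation scheme can use substantially less memory than the estimator of [1]. We also find the tradeoff below this threshold, down to order $M^2$ stored numbers. For scalar parameters, we show that two weaker attackers lead to two different tradeoffs.

Existing work gives the optimal error with unlimited memory [5, 6]. The closest result on memory is due to Karimireddy, He, and Jaggi [4]. They show that algorithms that ignore sensor identities across time cannot converge. That result does not say how much history is needed, and it does not cover an algorithm that tracks even one sensor. In contrast, our lower bounds hold for all algorithms.

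Reference [7] bounds the power of attacks on communication-limited inference through a channel information matrix. There, each user sends one separately encoded message, and the attacker sees all messages before acting. Here, the FC mixes all sensors nonlinearly and adaptively, and the attacker works causally with one budget for the whole horizon. References [8, 9, 10] study memory in robust inference from a single stream, where there are no source identities to remember. Reference [11] studies the cost of finite precision without attacks. Adaptivity is known to increase the memory needed for some other streaming problems [12].

Our main tool is an attack that keeps every sensor under suspicion. The attacker computes the posterior probability, given everything the FC has recorded, that each sensor is compromised. It scales its biases so that they cancel the true signal in posterior mean, and it captures sensors that are close to being cleared. We show that the chance of having to capture a sensor is governed by the square root of the Fisher information that the FC records about it. Hiding behind a zero conditional drift is familiar from models of insider trading [13]. Conditioning on all other sensors is a device from adaptive sensing [14], and the bound on Fisher information per bit is from [15].

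Section 2 gives the model. Section 3 presents the estimator and the results, and Section 4 proves them. Section 5 evaluates the memory requirements in examples, and Section 6 concludes.

## 2. BACKGROUND

At times $t=1,\dots,T$, sensor $n\in\{1,\dots,N\}$ reports
$$y_n(t)=\theta^*+w_n(t)+a_n(t).\tag{1}$$
Here $\theta^*\in\mathbb{R}^M$ has Euclidean norm $\|\theta^*\|\le1$, and the noises $w_n(t)$ are independent $\mathcal N(0,I_M)$. We write $y(t),w(t),a(t)\in\mathbb{R}^{NM}$ for the stacked vectors. At most $s$ sensors ever have $a_n(t)\ne0$. We fix $\eta\in(0,1/4]$, assume $1\le s\le(1/2-\eta)N$, and set $\epsilon=s/N$.

Constants $c,C>0$ may change from line to line and depend only on $\eta$. The same holds for the constants implicit in $\lesssim$, $\gtrsim$ and $O(\cdot)$. We write $C_0$ for a sufficiently large such constant and $\mathrm{TV}$ for total variation distance.

A general FC draws a random seed $Z_0$. At time $t$, it draws $Z_t$, in a standard Borel space, from a distribution that depends on $t$, $y(t)$, and $Z_0,\dots,Z_{t-1}$. Its estimate $x_T$ is a function of the *record* $Z=(Z_0,\dots,Z_T)$. Let $\mathcal F_t=\sigma(Z_0,\dots,Z_t)$. The FC knows $N,M,s,T$. We consider two restrictions.

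1. An *$m$-bit FC* has $Z_t\in\{0,1\}^m$. It uses the past only through $Z_{t-1}$ and computes $x_T$ from $Z_T$. Computation within a step is unrestricted.
2. An *$m$-linear FC* observes $Z_t=H_ty(t)$, where $H_t\in\mathbb{R}^{m\times NM}$ is $\mathcal F_{t-1}$-measurable, and keeps its entire record. This covers sensor scheduling and adaptive linear sketches.

If the devices have their own memories, we include these in $Z_t$. The bounds for $m$-bit FCs then concern the total memory of the network.

The attacker knows $\theta^*$ and the FC's program, and it may know all of the noise in advance. We distinguish three types.

1. An *adaptive* attacker chooses which sensors to capture at time $t$, and their values, after seeing $Z_0,\dots,Z_{t-1}$.
2. A *static* attacker chooses its sensors at the start, independently of the FC's randomness. It chooses their values after seeing $Z_0,\dots,Z_{t-1}$.
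3. A *blind* attacker chooses both sensors and values independently of the FC's randomness.

The attacks in our lower bounds use neither future noise nor the noise at unattacked sensors. The results are therefore the same for causal attackers.

For a given attacker type, let $R_{\rm bit}(m)$ be the infimum of those $r$ for which some $m$-bit FC guarantees
$$\mathbb{P}\left(\|x_T-\theta^*\|^2>r\right)\le 1/4$$
for every $\theta^*$ and every attack. Define $R_{\rm lin}(m)$ in the same way for $m$-linear FCs.

## 3. RESILIENT ESTIMATION WITH LIMITED MEMORY

### 3.1. Estimation Algorithm

The algorithm stores at most $m$ real numbers, where $m\ge C_0M^2$. It combines bucketing [16] with the saturated innovation update of [1] (see also [4]). Set
$$k=\min(N,\lfloor m/M\rfloor-2),\qquad B=\min(N,\max(k,4s)),\qquad b=\lfloor N/B\rfloor .$$
Form $B$ disjoint *buckets* of $b$ sensors each. The FC tracks one *group* of $k$ buckets at a time.

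If $k=B$, there is $K=1$ group, and we set $\beta=s/B$. If $k<B$, we set $\beta=s/B+\eta/2$ and use $K=\lceil32B/(\eta^2k)\rceil$ fixed groups. Lemma 6 shows that they can be chosen so that, for any $s$ attacked buckets, at most $K/8$ groups contain more than $\beta k$ of them.

Let $2^J$ be the largest power of two not exceeding $T/(2K)$. For a large constant $\Gamma$, define
$$r_*=\frac{\beta+\sqrt{M/k}}{\sqrt{b\,2^J}},\qquad \gamma_i=\Gamma r_*2^{J-i}.$$
The FC starts at $x^{(0)}=0$. In round $i=0,\dots,J$, it performs the first two steps below for each group $G$ in turn, and then the third.

1. **Bucket Averaging:** For $2^i$ time steps, average the measurements in each bucket of $G$. Call the results $z_1,\dots,z_k$.
2. **Robust Location:** Compute
$$\Phi_G=\Phi(z_1,\dots,z_k)\in\arg\min_x\ \sup_{\|v\|=1}\left|\langle x,v\rangle-\operatorname{med}_j\langle z_j,v\rangle\right|.\tag{2}$$
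Add the term for $G$ in (3) to a running sum, and erase the $z_j$.
3. **Estimate Update:** Set
$$x^{(i+1)}=x^{(i)}+\frac1K\sum_G\min\left(1,\frac{\gamma_i}{\|\Phi_G-x^{(i)}\|}\right)\left(\Phi_G-x^{(i)}\right).\tag{3}$$

The output is $x_T=x^{(J+1)}$. The algorithm is deterministic, uses at most $T$ steps, and stores $(k+2)M\le m$ numbers.

### 3.2. Estimation Performance

The main result concerns the rate
$$\varphi(m)=\frac1T\left(\frac MN+\epsilon^2+\frac{\epsilon^2NM}{m}\right).$$

**Theorem 1.** *Let the attacker be adaptive, and let $T\ge C_0N^6M^2$.*

*(a) For every $m\ge1$, $R_{\rm bit}(m)\gtrsim\varphi(m)$. If $m\ge C_0M^2$, then $R_{\rm bit}(\lceil Cm\ln T\rceil)\lesssim\varphi(m)$.*

*(b) For every $m\ge1$,*
$$\varphi(m)+\frac{\epsilon M^2}{mT\ln T}\ \lesssim\ R_{\rm lin}(m)\ \lesssim\ \varphi(m)+\frac{\epsilon M^2}{mT}.$$
*In particular, $R_{\rm lin}(m)$ has exact order $\varphi(m)$ when $M\le s$.*

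The first two terms of $\varphi$ are the error with unlimited memory. They dominate the third, up to constants, exactly when $m\gtrsim\min(s^2,NM)$. For $M\le s$, this threshold is at least $M^2$, so both halves of (a) apply. If in addition a constant fraction of the sensors is attacked, Theorem 1 says that cutting the memory of [1] by a factor $F$ multiplies the best possible squared error by order $F$. This holds up to the logarithm, and down to $C_0M^2$ stored numbers.

Weaker attackers are cheaper to resist. For $M=1$, let
$$\varphi_{\rm st}(m)=\frac1T\left(\frac1N+\epsilon^2+\frac{\epsilon}{\sqrt m}\right),\qquad \varphi_{\rm bl}(m)=\frac1T\left(\frac1N+\epsilon^2+\frac\epsilon m\right).$$

**Theorem 2.** *Let $M=1$, $m\ge C_0$, and $T\ge C_0N^6$. Let $R^-$ be the smaller of $R_{\rm lin}(m)$ and $R_{\rm bit}(m)$. Let $R^+$ be the larger of $R_{\rm lin}(m)$ and $R_{\rm bit}(\lceil Cm\ln T\rceil)$.*

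*(a) Against static attackers, $R^-\gtrsim\varphi_{\rm st}(m)$ and $R^+\lesssim\varphi_{\rm st}(m)$.*

*(b) Against blind attackers, $R^-\gtrsim\varphi_{\rm bl}(m)$ and $R^+\lesssim\varphi_{\rm bl}(m)\ln^3(1/\epsilon)$.*

The memory term of $\varphi$ comes from a statement about general FCs. Let $\mathbb{P}_0$ denote probability when $\theta^*=0$ and there is no attack. For a unit vector $v$, let
$$I_n(v)=\sum_{t=1}^T\mathbb{E}_0\left[\left(\mathbb{E}_0[\langle w_n(t),v\rangle\mid\mathcal F_t]\right)^2\right].$$
This is the Fisher information in the record about a constant offset of sensor $n$ along $v$.

**Theorem 3.** *Take any FC, any $T$, any unit vector $v$, and any $\delta\in(0,1]$. There is a causal adaptive attack on at most $s$ sensors such that, when $\theta^*=\delta v$, the law of the record is within total variation distance*
$$\frac18+\frac{16\,\delta}{s}\sum_{n=1}^N\sqrt{I_n(v)}+\frac{CN^4\delta^2\sqrt T}{s^2}\tag{4}$$
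*of its law under $\mathbb{P}_0$.*

For $\delta$ of order $T^{-1/2}$, the last term vanishes as $T$ grows. At that scale, an FC cannot resolve shifts smaller than a constant times $s/\sum_n\sqrt{I_n(v)}$. Resilience thus requires information about the individual sensors, however much information the record holds about their common parameter.

## 4. PERFORMANCE ANALYSIS

### 4.1. The Attack

Fix $v$ and $\delta$, and put
$$u=\epsilon/8,\qquad \rho=2N\delta/u=16N^2\delta/s.$$
We assume $\rho\le1$, since otherwise (4) exceeds one. Let $\psi$ clip a real number to $[-1/(2\rho),1/(2\rho)]$. Since $|x-\psi(x)|\le2\rho x^2$, a standard normal $\zeta$ satisfies
$$\|\zeta-\psi(\zeta)\|_{L^4}\le C\rho.\tag{5}$$
Define
$$g_{n,t}=\mathbb{E}_0[\psi(\langle w_n(t),v\rangle)\mid\mathcal F_t],\qquad S_{n,t}=\mathbb{E}_0[g_{n,t}^2\mid\mathcal F_{t-1}],$$
taking versions with $|g_{n,t}|\le1/(2\rho)$ everywhere. The vector $g_t=(g_{n,t})_n$ satisfies $\mathbb{E}_0[g_t\mid\mathcal F_{t-1}]=0$.

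We use attacks of the following form. The attacker draws independent uniform variables $U_1,\dots,U_N$ on $(0,1)$. It chooses $\mathcal F_{t-1}$-measurable numbers $u_n(t)\in[u,1]$, nondecreasing in $t$, and $q_n(t)\in[u_n(t)/2,1]$. When $U_n\le u_n(t)$, it sets $a_n(t)=-\delta v/q_n(t)$. With $\theta^*=\delta v$, sensor $n$ then has conditional mean $\mu_n(t,U)v$, where
$$\mu_n(t,U)=\delta\left(1-\frac{\mathbf 1\{U_n\le u_n(t)\}}{q_n(t)}\right),\qquad \sum_n|\mu_n(t,U)|\le\rho.\tag{6}$$
Let $\mathcal A=\{n:U_n\le u_n(T)\}$. The *budgeted* attack stops all tampering just before it would capture more than $s$ sensors.

We analyze a linearized model. Put
$$L_t(U)=\prod_{r=1}^t\left(1+\langle\mu(r,U),g_r\rangle\right).$$
Each factor lies in $[1/2,3/2]$ and has conditional mean one under $\mathbb{P}_0$. Let $\bar{\mathbb{P}}$ be the law of $(U,Z)$ with density $L_T(U)$ relative to $dU\times\mathbb{P}_0$. A superscript $Z$ denotes the marginal law of the record.

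**Lemma 1.** *The law of the record under the budgeted attack is within total variation distance*
$$\bar{\mathbb{P}}(|\mathcal A|>s)+\mathrm{TV}(\bar{\mathbb{P}}^Z,\mathbb{P}_0^Z)+C\rho^2\sqrt T$$
*of $\mathbb{P}_0^Z$.*

*Proof.* Condition on $U$ and $\mathcal F_{t-1}$. For standard Gaussian $y\in\mathbb{R}^{NM}$, put
$$X=\sum_n\mu_n\langle y_n,v\rangle,\qquad X'=\sum_n\mu_n\psi(\langle y_n,v\rangle).$$
Without the budget, the true input has density $f=e^{X-\|\mu\|^2/2}$ relative to the standard Gaussian. The law $\bar{\mathbb{P}}$ results from giving the FC inputs with density $1+X'$ instead.

Since $\|\mu\|\le\rho\le1$, we have $\|1/f\|_{L^2}\le C$. Taylor's formula gives $\|f-1-X\|_{L^4}\le C\rho^2$. By (5) and (6), $\|X-X'\|_{L^4}\le C\rho^2$. The Kullback–Leibler (KL) divergence of the linearized input from the true input is therefore at most
$$\mathbb{E}\left[(1+X'-f)^2/f\right]\le C\rho^4 .$$
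By the chain rule, data processing, and Pinsker's inequality, the two laws of $(U,Z)$ are within $C\rho^2\sqrt T$. Finally, the budget changes the run only when $|\mathcal A|>s$. □

Let $U^{(n)}$ be $U$ with $U_n$ replaced by $2$, so that sensor $n$ is never captured. Define
$$\ell_t=\int L_t(U)\,dU,\qquad h_{n,t}=\int L_t(U^{(n)})\,dU,\qquad D_{n,t}=\left(1-\frac{\ell_t}{h_{n,t}}\right)^+ .$$
The quantity $D_{n,t}$ measures the evidence in the record that sensor $n$ is honest. Let $\mathbb{P}^{(n)}$ have density $L_T(U^{(n)})$ relative to $dU\times\mathbb{P}_0$. On $\mathcal F_t$, the laws $\bar{\mathbb{P}}$ and $\mathbb{P}^{(n)}$ have densities $\ell_t$ and $h_{n,t}$ relative to $\mathbb{P}_0$.

The next lemma is the main step. Its bound does not depend on $u$, although the injected biases can be as large as $2\delta/u$.

**Lemma 2.** *Let $\tau$ be the first time at which $D_{n,t}\ge1/2$, or $T$ if there is no such time. Then*
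$$\mathbb{E}^{(n)}\left[\max_{t\le\tau}D_{n,t}^2\right]\le64\,\delta^2\,\bar{\mathbb{E}}\sum_{t=1}^TS_{n,t}.$$

*Proof.* We reveal the other sensors' variables. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $(U_j)_{j\ne n}$, and put
$$L'_t=L_t(U^{(n)}),\qquad \kappa_t=\frac{L'_t}{L'_{t-1}},\qquad Y_t=\frac{\int_0^1L_t(U)\,dU_n}{L'_t}-1 .$$
Then $Y_0=0$. By Bayes' rule,
$$\mathbb{E}^{(n)}[Y_t\mid\mathcal F_t]=\ell_t/h_{n,t}-1.\tag{7}$$
When $U_n>u_n(t)$, we have $L_{t-1}(U)=L'_{t-1}$. Hence
$$\int_0^{u_n(t)}L_{t-1}(U)\,dU_n=\left(Y_{t-1}+u_n(t)\right)L'_{t-1},$$
and in particular $Y_{t-1}\ge-u_n(t)$. The last factor of $L_t(U)$ equals $\kappa_t-\delta g_{n,t}\mathbf 1\{U_n\le u_n(t)\}/q_n(t)$. Integrating over $U_n$ gives
$$Y_t=Y_{t-1}-\left(Y_{t-1}+u_n(t)\right)\xi_t,\qquad \xi_t=\frac{\delta g_{n,t}}{q_n(t)\kappa_t}.\tag{8}$$

We have $|\xi_t|\le2\delta/(\rho u)=1/N\le1$. Given $\mathcal G_{t-1}$, the law of $Z_t$ under $\mathbb{P}^{(n)}$ has density $\kappa_t\ge1/2$ relative to its conditional law under $\mathbb{P}_0$. Therefore
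$$\mathbb{E}^{(n)}[\xi_t\mid\mathcal G_{t-1}]=0,\qquad \mathbb{E}^{(n)}[\xi_t^2\mid\mathcal G_{t-1}]\le\frac{2\delta^2S_{n,t}}{q_n(t)^2}.$$

We need only the negative part $Y_t^-=\max(-Y_t,0)$. Let $W=\min(Y_{t-1},0)$, which lies in $[-u_n(t),0]$. Since $\xi_t\le1$, the right side of (8) is nondecreasing in $Y_{t-1}$. Thus $Y_t\ge W-(W+u_n(t))\xi_t$, and
$$(Y_t^-)^2\le\left(W-(W+u_n(t))\xi_t\right)^2 .$$
Because $0\le W+u_n(t)\le2q_n(t)$, it follows that
$$\mathbb{E}^{(n)}[(Y_t^-)^2\mid\mathcal G_{t-1}]\le(Y_{t-1}^-)^2+8\delta^2S_{n,t}.$$

The event $\{t\le\tau\}$ belongs to $\mathcal F_{t-1}$, and on it $h_{n,t-1}\le2\ell_{t-1}$. Summing up to $\tau$ gives
$$\mathbb{E}^{(n)}(Y_\tau^-)^2\le8\delta^2\sum_t\mathbb{E}^{(n)}[S_{n,t}\mathbf 1\{t\le\tau\}]\le16\delta^2\,\bar{\mathbb{E}}\sum_tS_{n,t}.$$
By (7) and Jensen's inequality, the same bound holds for $\mathbb{E}^{(n)}D_{n,\tau}^2$. The likelihood ratio $\ell_t/h_{n,t}$ is an $(\mathcal F_t)$-martingale under $\mathbb{P}^{(n)}$, so $D_{n,t}$ is a nonnegative submartingale. Doob's $L^2$ inequality completes the proof. □

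Under $\bar{\mathbb{P}}$, the posterior probability that sensor $n$ is attacked at time $t$ is
$$p_n(t)=\bar{\mathbb{P}}(U_n\le u_n(t)\mid\mathcal F_{t-1})=1-(1-u_n(t))\frac{h_{n,t-1}}{\ell_{t-1}}.$$
Since $1-x\le(1-x/2)^2$,
$$p_n(t)\ge u_n(t)/2\quad\text{whenever}\quad u_n(t)\ge\min(1,2D_{n,t-1}).\tag{9}$$
Integrating the last factor of $L_t$ over $U$ gives
$$\ell_t=\ell_{t-1}\left(1+\langle d_t,g_t\rangle\right),\qquad d_{n,t}=\delta\left(1-\frac{p_n(t)}{q_n(t)}\right).\tag{10}$$

*Proof of Theorem 3.* Choose, recursively in $t$,
$$u_n(t)=\min\left\{1,\ \max\left(u,\ 2\max_{r<t}D_{n,r}\right)\right\},\qquad q_n(t)=p_n(t).$$
These choices are admissible by (9). By (10), $\ell_t=1$ for all $t$, so $\bar{\mathbb{P}}^Z=\mathbb{P}_0^Z$.

It remains to count the captured sensors. We have
$$\bar{\mathbb{P}}(n\in\mathcal A)=1-\mathbb{E}_0[(1-u_n(T))h_{n,T}]=\mathbb{E}^{(n)}u_n(T).$$
Also, $u_n(T)\le u+2\max_{t\le\tau}D_{n,t}$. This follows from the definition when $\tau=T$, and the right side is at least one when $\tau<T$. Lemma 2, followed by (5) and the triangle inequality in $L^2$, gives
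$$\bar{\mathbb{P}}(n\in\mathcal A)\le u+16\delta\Big(\sum_t\mathbb{E}_0g_{n,t}^2\Big)^{1/2}\le u+16\delta\sqrt{I_n(v)}+C\delta\rho\sqrt T.$$
Sum over $n$ and apply Markov's inequality. Since $Nu/s=1/8$ and $N\delta/s\le\rho$, Lemma 1 yields (4). □

### 4.2. Lower Bounds

The bit case of the next lemma is a Gaussian instance of the bounds in [15]. We include the short proof.

**Lemma 3.** *For an $m$-bit or $m$-linear FC, almost surely,*
$$\mathbb{E}_0\left[\,\|\mathbb{E}_0[w(t)\mid\mathcal F_t]\|^2\mid\mathcal F_{t-1}\right]\le2m .$$

*Proof.* Condition on $\mathcal F_{t-1}$. In the linear case, the conditional mean is the projection of $w(t)$ onto a subspace of dimension at most $m$.

In the bit case, let the state $z$ have probability $\pi_z>0$, and put $e_z=\mathbb{E}_0[w(t)\mid Z_t=z]$. Jensen's inequality gives
$$\exp\|e_z\|^2\le\mathbb{E}_0\left[\exp\langle e_z,w(t)\rangle\mid Z_t=z\right]\le\exp(\|e_z\|^2/2)/\pi_z .$$
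Thus $\sum_z\pi_z\|e_z\|^2\le2\sum_z\pi_z\ln(1/\pi_z)\le2m\ln2$. □

The term in $M^2$ in Theorem 1(b) needs a fact from linear algebra. Its proof uses random coordinates to shrink a subspace, as in [17]. Let $\Pi_n:\mathbb{R}^{NM}\to\mathbb{R}^M$ select the block of sensor $n$.

**Lemma 4.** *Let $V\subseteq\mathbb{R}^{NM}$ be a subspace of dimension at most $m$, and let $\lambda>0$. There are subspaces $E_n\subseteq\mathbb{R}^M$, with $\sum_n\dim E_n\le m/\lambda$, that have the following property. Draw $s$ sensors independently and uniformly. With probability at least $1-me^{-\epsilon/\lambda}$, every vector of $V$ that vanishes on these sensors lies in $E=\bigoplus_nE_n$.*

*Proof.* Choose the $E_n$ to maximize $\dim(V\cap E)-\lambda\sum_n\dim E_n$. The maximum is nonnegative, which gives the dimension bound.

For a subspace $W$ with $V\cap E\subseteq W\subseteq V$, put
$$d(W)=\dim W-\dim(V\cap E),\qquad d_n(W)=\dim(E_n+\Pi_nW)-\dim E_n .$$
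Comparing the maximizer with the subspaces $E_n+\Pi_nW$ shows that $d(W)\le\lambda\sum_nd_n(W)$.

Start from $W=V$. When sensor $n$ is drawn, replace $W$ by $\{x\in W:\Pi_nx\in E_n\}$. This lowers $d(W)$ by $d_n(W)$, whose mean is at least $d(W)/(\lambda N)$. After $s$ draws, $\mathbb{E}\,d(W)\le me^{-s/(\lambda N)}$. Hence $W=V\cap E$ with the stated probability. The final $W$ contains every vector of $V$ that vanishes on the drawn sensors. □

*Proof of the lower bounds in Theorems 1 and 2.* We use the two-point principle. If two parameters at distance $\delta$ admit attacks whose records have $\mathrm{TV}<1/2$, then the risk is at least $\delta^2/4$. It suffices to prove each term of each bound separately.

**The term $\epsilon^2NM/(mT)$, adaptive attacker.** By Lemma 3, some coordinate vector $v$ has $\sum_nI_n(v)\le2mT/M$. Hence $\sum_n\sqrt{I_n(v)}\le\sqrt{2NmT/M}$. Take
$$\delta=\frac s{256}\sqrt{\frac M{2NmT}}.$$
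Then (4) is at most $1/8+1/16+CN^3M/\sqrt T<1/2$.

**The term $\epsilon/(T\sqrt m)$, static attacker.** Take $\delta^2=cu/(T\sqrt m)$. Then $\rho^2\lesssim N^3/T$, so both $\rho^2\sqrt T$ and $N\rho^2$ are small. Lemma 3 and (5) give
$$\sum_nS_{n,t}\le4m+CN\rho^2\le5m.\tag{11}$$
Use $u_n(t)=u$ and $q_n(t)=\max(p_n(t),u/2)$. This attack is static, and $\bar{\mathbb{P}}(|\mathcal A|>s)\le1/8$. Since $\ell_t\ge(1-u)h_{n,t}$, we have $D_{n,t}\le u<1/2$. Thus $\tau=T$ in Lemma 2.

In (10), $0\le d_{n,t}\le\delta$. By (9), $d_{n,t}=0$ unless $D_{n,t-1}>u/2$. On that event $\ell_{t-1}\le h_{n,t-1}$, so
$$\bar{\mathbb{P}}(d_{n,t}\ne0)\le\mathbb{P}^{(n)}(D_{n,t-1}>u/2)\le\frac{256\,\delta^2}{u^2}\,\bar{\mathbb{E}}\sum_rS_{n,r}.$$
Jensen's inequality and the independence of the noises give $\mathbb{E}_0[\langle d_t,g_t\rangle^2\mid\mathcal F_{t-1}]\le\|d_t\|^2$. We bound each conditional KL divergence by the $\chi^2$ divergence and use (11):
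$$\mathrm{KL}(\bar{\mathbb{P}}^Z\,\|\,\mathbb{P}_0^Z)\le\sum_t\bar{\mathbb{E}}\|d_t\|^2\le\frac{1280\,\delta^4T^2m}{u^2}=1280c^2 .$$
For small $c$, Pinsker's inequality and Lemma 1 give $\mathrm{TV}<1/2$.

**The term $\epsilon/(mT)$, blind attacker.** Take $\delta^2=cu/(mT)$, so that (11) still holds. Use $u_n(t)=q_n(t)=u$. This attack is blind. Under $dU$, the $\mu_n$ are independent, with mean zero and variance at most $\delta^2/u$. Convexity of KL and the inequality $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$ give
$$\mathrm{KL}(\mathbb{P}_0^Z\,\|\,\bar{\mathbb{P}}^Z)\le\sum_t\int\mathbb{E}_0\langle\mu,g_t\rangle^2\,dU\le\frac{5mT\delta^2}u=5c .$$
We conclude as in the static case.

**The term $\epsilon^2/T$, all attackers.** This is the standard contamination argument [5]. Let $P$ and $P'$ be the laws of one honest stream under two parameters at distance $u/\sqrt T$. Then $\mathrm{TV}(P,P')\le u$, so $(1-u)\max(P,P')$ has mass at most one. Hence there are laws $Q,Q'$ with
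$$(1-u)P+uQ=(1-u)P'+uQ'.$$
The attacker selects each sensor with probability $u$ and replaces its stream by a draw from $Q$ or $Q'$, respectively. It does nothing if more than $s$ sensors are selected, which has probability at most $1/8$. The two laws of the data have $\mathrm{TV}\le1/4$.

**The term $M/(NT)$, all attackers.** We prove a slightly more general fact for use below. Suppose that an observer sees $P_{n,t}\theta^*+w_n(t)$ for all $n,t$. The $P_{n,t}$ are orthogonal projections, chosen from past observations, whose ranks sum to at most $A$. Assume $M^2/A\le1/16$, and give $\theta^*$ the prior $\mathcal N(0,(M/A)I_M)$.

The posterior is Gaussian with precision $(A/M)I_M+\sum_{n,t}P_{n,t}$, whose trace is at most $2A$. At least half of the eigenvalues of the posterior covariance are therefore at least $M/(4A)$. A Gaussian measure of a ball is largest when the ball is centered at the mean. So, for small $c$, every estimate has squared error above $cM^2/A$ with probability at least $3/4$. Also, $\|\theta^*\|>1$ has probability at most $1/16$. Taking $P_{n,t}=I_M$ and $A=NMT$ gives the term.

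**The term $\epsilon M^2/(mT\ln T)$, linear FC.** We may assume $m\le NM$, since otherwise $M/(NT)$ is larger. Put $\lambda=\epsilon/\ln(16mT)$, and apply Lemma 4 to the row space of $H_t$. The maximization there is semialgebraic, so the subspaces can be chosen measurably. Let $P_t=\bigoplus_nP_{n,t}$ be the projection onto the resulting space $E$. Let $\vartheta\in\mathbb{R}^{NM}$ consist of $N$ copies of $\theta^*$.

The attacker draws $s$ sensors at the start. At time $t$, it chooses $a(t)$ supported on them such that
$$H_ta(t)=H_t(P_t-I)\vartheta,$$
if this is possible. It is possible whenever every vector in the row space that vanishes on the drawn sensors is orthogonal to $(P_t-I)\vartheta$. This holds on the event of Lemma 4.

Until the first failure, the FC observes $H_t(P_t\vartheta+w(t))$. The process defined by these observations at all times does not depend on the drawn sensors. A union bound shows that a failure has probability at most $Tme^{-\epsilon/\lambda}=1/16$.

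Now apply the preceding fact with $A=mT/\lambda$. With probability at least $3/4-1/8>1/4$, the parameter is in the unit ball and the squared error exceeds $c\lambda M^2/(mT)$. Since $\ln(16mT)\lesssim\ln T$, this proves the term. □

### 4.3. Upper Bounds

The first lemma is a standard type of bound for projection medians (compare [5]). We need it simultaneously over all corruptions.

**Lemma 5.** *Let $\zeta_1,\dots,\zeta_k$ be independent $\mathcal N(0,I_M)$, and let $0\le\beta\le1/2-\eta/2$. There is a function $\Xi\ge0$ of the $\zeta_j$, with $\mathbb{E}\,\Xi\lesssim\beta+\sqrt{M/k}$, such that the following holds. If $z_j=\theta^*+\sigma\zeta_j$ for all but at most $\beta k$ indices, then $\|\Phi(z_1,\dots,z_k)-\theta^*\|\le\sigma\Xi$.*

*Proof.* Let $q=\lceil(1/2-\beta)k\rceil$. Let $\nu$ be the supremum, over unit vectors $v$, of the positive part of the $q$-th largest $\langle\zeta_j,v\rangle$. In every direction, at least $q$ uncorrupted points lie at or above the median, and at least $q$ lie at or below it. The objective in (2) is therefore at most $\sigma\nu$ at $\theta^*$, and we may take $\Xi=2\nu$.

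Now $q\nu^2$ is at most the squared operator norm of the matrix with rows $\zeta_j$, which has mean $O(k+M)$ [18]. Hence $\mathbb{E}\nu^2\lesssim1+M/k$. This settles the case $k\le M$.

For $k>M$, let $\Delta$ be the largest difference between the empirical and Gaussian measures of a halfspace. The Vapnik–Chervonenkis bound $\mathbb{E}\Delta\lesssim\sqrt{M/k}$ and the bounded differences inequality [18] give $\mathbb{E}\Delta^2\lesssim M/k$. By the definition of $\nu$, the standard normal measure of $[0,\nu]$ is at most $\beta+\Delta$. Thus $\nu\lesssim\beta+\Delta$ when $\Delta\le\eta/4$. The Cauchy–Schwarz and Markov inequalities give $\mathbb{E}[\nu\mathbf 1\{\Delta>\eta/4\}]\lesssim\sqrt{M/k}$. □

**Lemma 6.** *The groups required in Section 3.1 exist.*

*Proof.* If $k<B$, then $k\ge C_0M-3$. Draw the $K$ groups as independent uniform $k$-subsets of the buckets, and fix $s$ buckets. By Hoeffding's inequality for sampling without replacement [19], a group contains more than $\beta k$ of them with probability at most $e^{-k\eta^2/2}$. For large $C_0$, the probability that more than $K/8$ groups do so is at most
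$$2^Ke^{-k\eta^2K/16}\le e^{-k\eta^2K/32}\le e^{-B}.$$
There are at most $2^B<e^B$ sets of buckets, so some choice of groups works for all of them. □

*Proof of the upper bounds in Theorem 1.* We use real registers here and treat rounding at the end of the section.

In Section 3.1, $s/B\le1/2-\eta$. If $k<B$, then also $B\le4s$ and $k\ge M$. In all cases, $\beta\le\min(2s/B,\,1/2-\eta/2)$ and $K\lesssim B/k$.

Let $\sigma_i=(b2^i)^{-1/2}$. Let $\bar\Xi_i$ be the average, over the groups in round $i$, of the variables from Lemma 5. These variables depend only on the noise. Markov's inequality gives
$$\mathbb{P}(\sigma_i\bar\Xi_i>\gamma_i/8)\le(C/\Gamma)\,2^{-(J-i)/2}.$$
For large $\Gamma$, none of these events occurs with probability at least $0.9$. Assume this from now on.

We claim that $\|x^{(i)}-\theta^*\|\le\gamma_i$ for $i=0,\dots,J+1$. For $i=0$, this holds because $\gamma_0\ge\Gamma\sqrt{2^J/N}\ge1$. Suppose that it holds for $i$. Then (3) averages the projections of the $\Phi_G$ onto a ball of radius $\gamma_i$ that contains $\theta^*$. Projection onto this ball does not increase the distance to $\theta^*$. Lemma 5 applies to all but $K/8$ groups, and each remaining projection is within $2\gamma_i$ of $\theta^*$. Therefore
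$$\|x^{(i+1)}-\theta^*\|\le\gamma_i/8+\gamma_i/4<\gamma_{i+1}.$$

The final squared error is thus at most a constant times
$$r_*^2\lesssim\frac{B^2}{kNT}\left(\frac{s^2}{B^2}+\frac Mk\right)\lesssim\frac{s^2}{kNT}+\frac M{NT}\lesssim\varphi(m).$$
The second inequality uses either $k=B$, or $B\le4s$ and $M\le k$. The third uses $1/k\le1/N+2M/m$. This proves (a).

For (b), take $B=\min(N,\max(\lfloor m/M\rfloor,4s))$ buckets of size $\lfloor N/B\rfloor$. Read the $BM$ coordinates of the bucket means cyclically, $m$ at a time. Each is read $\lfloor T/\lceil BM/m\rceil\rfloor$ times. Apply $\Phi$ to the $B$ time averages. By Lemma 5 with $\beta=s/B$, with probability at least $0.9$ the squared error is at most
$$\frac CT\left(\frac{s^2}{NB}+\frac MN\right)\left(1+\frac{BM}m\right).$$
The inequalities $1/B\le1/N+2M/m$ and $B\le m/M+4s$ give (b). □

*Proof of the upper bounds in Theorem 2.* We first describe a *sampled median*. Partition the sensors into equal blocks, of which at most a fraction $1/2-\eta$ contain an attacked sensor. Let $\sigma^2$ be the variance of the noise averaged over a block and over time. By Markov's inequality, with probability at least $0.995$, at most a fraction $\eta/2$ of the blocks have noise above $C\sigma$ in magnitude. Sample a large constant number of blocks independently and uniformly. The attacked set is independent of this sample. So, by Hoeffding's inequality, the median of the sampled averages is within $C\sigma$ of $\theta^*$ with probability at least $0.99$.

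With blocks of size one, this settles the case $\epsilon>1/40$ for both attackers. Now let $\epsilon\le1/40$.

**Static attacker.** Choose a uniformly random cyclic interval of $N'=\min(N,\lceil\sqrt m/\epsilon\rceil)$ sensors. With probability at least $0.9$, it contains at most $s'=\lfloor10\epsilon N'\rfloor\le N'/4$ attacked sensors. Run the algorithm of Section 3.1 on the interval with budget $s'$. With probability at least $0.8$, the squared error is at most
$$\frac CT\left(\frac1{N'}+\epsilon^2+\frac{\epsilon^2N'}m\right)\lesssim\varphi_{\rm st}(m).$$

**Blind attacker.** Put $\Lambda=\ln(1/\epsilon)$. If $m\le C\Lambda$, the static bound suffices. Otherwise we use a multilevel Monte Carlo estimate [20]. We discard fewer than half of the sensors so that $N$ is a power of two. This at most doubles $\epsilon$.

Choose $L$ with $1/(8\epsilon)<2^L\le1/(4\epsilon)$. Level $j\in\{0,\dots,L\}$ consists of the dyadic blocks of $2^j$ sensors. For such a block $Q$, let $z_Q$ be its average over sensors and time. Let $z_Q^\circ\sim\mathcal N(\theta^*,\sigma_j^2)$ be that average without the attack, where $\sigma_j^2=2^{-j}/T$.

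Let $x$ be the sampled median at level $L$. Take $\kappa=C\sqrt\Lambda$ large enough that:

- the event $\Omega=\{|x-\theta^*|\le\kappa\sigma_L/4\}$ has probability at least $0.99$;
- a standard normal $\zeta$ satisfies $\mathbb{E}[(1+|\zeta|)\mathbf 1\{|\zeta|>\kappa/2\}]\le\epsilon$.

Let $f_Q$ be $z_Q$ clipped to $[x-\kappa\sigma_j,\,x+\kappa\sigma_j]$. If $Q$ has halves $Q'$ and $Q''$, put $e_Q=(f_{Q'}+f_{Q''})/2-f_Q$. Writing $\operatorname{avg}_j$ for the average over level $j$, we have
$$\operatorname{avg}_0f=\operatorname{avg}_Lf+\sum_{j=1}^L\operatorname{avg}_je.\tag{12}$$
The FC estimates each average on the right from $k\ge cm/\Lambda$ blocks, sampled independently and uniformly at the start. This needs at most $m$ running sums, and the clipping is done at time $T$. Since the attacker is blind, the samples are independent of the data and of $x$. Conditionally on the data and $x$, the estimate is unbiased for (12).

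Call $Q$ *regular* if it contains no attacked sensor and $|z_Q^\circ-\theta^*|\le\kappa\sigma_j/2$. On $\Omega$, regular blocks are not clipped, so $e_Q=0$ when $Q,Q',Q''$ are all regular. The expected fraction of blocks at level $j$ for which this condition fails is at most $\epsilon2^j+3\epsilon$. We always have $|e_Q|\le3\kappa\sigma_j$, and $|f_Q-x|\le\kappa\sigma_L$ at level $L$. The conditional variance, multiplied by $\mathbf 1_\Omega$, therefore has mean at most
$$\frac1k\Big(\kappa^2\sigma_L^2+\sum_{j=1}^L36\,\kappa^2\sigma_j^2\,\epsilon2^j\Big)\lesssim\frac{\Lambda^3\epsilon}{mT}.$$

At level zero, on $\Omega$,
$$|f_Q-z_Q^\circ|\le3\kappa\sigma_0\mathbf 1\{Q\text{ is not regular}\}+|z_Q^\circ-\theta^*|\,\mathbf 1\{|z_Q^\circ-\theta^*|>\kappa\sigma_0/2\}.$$
The average of the right side has mean $O(\kappa\epsilon/\sqrt T)$. Finally, $\operatorname{avg}_0z^\circ\sim\mathcal N(\theta^*,1/(NT))$. Markov's and Chebyshev's inequalities give squared error $O(\Lambda^3\varphi_{\rm bl}(m))$ with probability at least $0.8$.

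Both estimators read at most $m$ linear combinations per step and store $O(m)$ numbers and indices. □

**Finite precision.** It remains to implement the algorithms for Theorems 1(a) and 2 with bits. Clip every received coordinate to $[-T,T]$ and round it to a multiple of $T^{-3}$. The probability that any coordinate of any $\theta^*+w_n(t)$ lies outside this interval is at most $2NMTe^{-(T-1)^2/2}<0.01$. Store the running sums exactly, and round the two vectors stored for (3) to the same grid.

All magnitudes are polynomial in $T$, so each number and each index takes $O(\ln T)$ bits. Perturbing the uncorrupted inputs of $\Phi$ by at most $\alpha$ increases the bound of Lemma 5 by at most $2\alpha$. Rounding thus adds $O(K\sqrt M\,T^{-3})=O(T^{-2})$ to the error bound in each round. It also adds $O(T^{-2})$ to the error bounds for Theorem 2. All thresholds and target errors are at least $c(NT)^{-1/2}$, so the slack in the inequalities above absorbs these changes. This completes the proofs of Theorems 1 and 2. □

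## 5. NUMERICAL EXAMPLES

The table lists the value of $m$ at which the memory term meets the error with unlimited memory, for $M=1$ and $N=10^6$. The entries evaluate the rates of Theorems 1 and 2 for long horizons, with constants and logarithms omitted. They are not simulation results.

| Attacker | Threshold | $s=10^2$ | $s=10^4$ | $s=10^5$ |
|---|---|---|---|---|
| Adaptive | $\min(s^2,N)$ | $10^4$ | $10^6$ | $10^6$ |
| Static | $\min(s^2,\epsilon^{-2})$ | $10^4$ | $10^4$ | $10^2$ |
| Blind | $\min(s,\epsilon^{-1})$ | $10^2$ | $10^2$ | $10$ |

For $s\le\sqrt N$, the adaptive and static thresholds coincide, and the saving comes from keeping the FC's state secret. For larger $s$, the best possible accuracy is limited by the attack rather than by the number of sensors. A random sample of sensors then suffices against the two weaker attackers, so their thresholds fall. An adaptive attacker can capture the sample, and its threshold stays at one register per sensor.

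## 6. CONCLUSION

We have studied the memory required for estimation under sensor attacks. A causal attack can hide any shift that is small compared with $s/\sum_n\sqrt{I_n(v)}$, provided that the last term of (4) is small. For Gaussian noise, long horizons, and $M\le s$, it follows that full accuracy against an adaptive attacker needs order $\min(s^2,NM)$ bits. A saturated innovation estimator matches this up to a factor $\ln T$. For scalar parameters, we also determined the tradeoffs for static and blind attackers, up to logarithms.

Several questions remain open. We have not optimized the condition $T\ge C_0N^6M^2$, and we do not bound the computation time of (2) in high dimension. For bit memory, we have no matching estimator with fewer than order $M^2$ stored numbers, although Theorem 1(b) settles that range for linear FCs up to a logarithm. The vector versions of Theorem 2 are also open.
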